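# Near-Optimal Exploration from the Laplacian Representation with Balanced Eigenoptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Options that ascend and descend Laplacian eigenvectors are a standard tool for exploration in reinforcement learning. Wang et al. (2021) observed that they work much better with individual eigenvectors than with a rotation of them. However, it has not been shown how much such options help, or why the basis matters. We answer both questions for undirected state graphs, charging every primitive step taken inside an option. We introduce a randomized, local version of eigenoptions. Built from any sufficiently accurate minimizer of the generalized graph drawing objective, these options reduce the exploration time from $1/\lambda_2$ to $O(1/\lambda_{d+1}+d\ell)$, where

$$\ell\le\min\Big\{\lambda_2^{-1/2},\ d\,\lambda_{d+1}^{-1/2}\log(2\lambda_{d+1}/\lambda_2)\Big\}.$$

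The bound needs no eigengap, does not involve the number of states, and can be an exponential improvement. Using $4d$ linear readouts of the eigenvectors, we obtain $O((1/\lambda_{d+1}+\ell)\log d)$, which is worst-case optimal up to the factor $\log d$. Moreover, we prove that a random rotation of the eigenvectors can make exploration exponentially slower.

## 1. Introduction

An agent in reinforcement learning (RL) cannot learn from a reward until it has found one. Until then, it usually explores by a random walk, whose time scale is the inverse spectral gap $1/\lambda_2$ of the state graph. This is large in environments with long corridors or narrow doors. The Laplacian representation, formed by the $d$ lowest eigenvectors of the graph Laplacian, describes exactly these slow directions. Options that follow its coordinates are called eigenoptions (Machado et al., 2017). They improve exploration in domains from gridworlds to Atari games (Klissarov & Machado, 2023; Lintunen & Machado, 2026). Wang et al. (2021) introduced generalized graph drawing to learn the individual eigenvectors, and found that the resulting options travel between distant rooms much faster than options from a rotated basis.

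However, the support for eigenoptions is empirical, and there are three obstacles to a proof. An option takes many primitive steps, so it cannot be treated as a free shortcut. Options bias the walk toward their termination states and may steer it away from most of the environment. Finally, a learned coordinate need not be close to any particular eigenvector when eigenvalues are clustered.

To overcome these obstacles, we replace greedy ascent by a randomized rule under which each descending option is the time reversal of the ascending one. We prove that these *balanced* options remove the first $d$ eigenvalues from the exploration time, at a travel cost that depends only logarithmically on $\lambda_2$ (Theorem 1). The hypothesis is a small value of the generalized graph drawing objective. For example, take a fixed number of equal expander rooms joined by single-edge doors, with $n$ states in total. The exploration time drops from $\Omega(n)$ to $O(\log n)$. We then show that localized linear readouts of the representation are near-optimal (Theorems 2 and 4), and that the guarantee fails for a random rotation (Theorem 3).

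Sec. 2 fixes the setting. Sec. 3 defines the options and states the upper bounds, and Sec. 4 gives the lower bounds. Sec. 5 discusses related works and Sec. 6 concludes. Full proofs are in the Appendix.

## 2. Background

### 2.1 Reinforcement Learning

We consider a finite state space $\mathcal S$ with $n$ states. A fixed random policy induces a transition matrix $P$, which we assume to be irreducible and reversible with stationary distribution $\rho$. The state graph has edge weights $w_{xy}=\rho(x)P(x,y)=w_{yx}$. In one *primitive step* the agent can move from $x$ to any chosen $y$ with $P(x,y)>0$. This covers the gridworlds of Wang et al. (2021) and every connected undirected graph. An option consists of an initiation rule, a policy and a termination rule (Sutton et al., 1999).

### 2.2 Laplacian Representation in RL

Let $L=I-P$. Expectations, variances, inner products and norms of functions are taken under $\rho$, and $\|\cdot\|=\|\cdot\|_2$. Let $\mathbf e_1=1,\mathbf e_2,\dots,\mathbf e_n$ be orthonormal eigenvectors of $L$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$. Put $\lambda_{n+1}=2$.

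For $2\le d\le n$, the Laplacian representation is $\varphi(s)=(\mathbf e_1(s),\dots,\mathbf e_d(s))$. Summing over unordered edges, we write

$$\mathcal E(f,h)=\langle Lf,h\rangle=\sum_{\{x,y\}}w_{xy}(f(x)-f(y))(h(x)-h(y)),\qquad V(f)=\sum_{\{x,y\}}w_{xy}|f(x)-f(y)|.$$

Let $\mathcal E(f)=\mathcal E(f,f)$ and $\operatorname{osc}f=\max f-\min f$. The edge weights sum to at most $1/2$, so for nonconstant $f$,

$$\mathcal E(f)/\operatorname{osc}f\le V(f)\le\sqrt{\mathcal E(f)/2}.\tag{1}$$

Throughout, $c$ and $C$ denote positive absolute constants.

### 2.3 Approximating Laplacian Representation

Wu et al. (2019) minimize the graph drawing objective $\sum_{i\le d}\mathcal E(u_i)$ over orthonormal $u_1,\dots,u_d$. Every rotation of $(\mathbf e_1,\dots,\mathbf e_d)$ is a minimizer. Wang et al. (2021) remove this symmetry by weighting the $i$-th term by $d-i+1$. We call orthonormal $u_1,\dots,u_d$ an *$\varepsilon$-minimizer* of their objective if

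$$\sum_{i=1}^d(d-i+1)\big(\mathcal E(u_i)-\lambda_i\big)\le\varepsilon .\tag{2}$$

## 3. Method

For $f:\mathcal S\to\mathbb R$, let

$$a_f(x)=\sum_yP(x,y)\,(f(y)-f(x))_+$$

be the expected positive intrinsic reward at $x$. Note that $Lf=a_{-f}-a_f$. The *balanced option* $o_f$ acts as follows.

- It moves from $x$ to $y$ with probability $P(x,y)(f(y)-f(x))_+/a_f(x)$.
- On arriving at $y$, it continues with probability $\min\{1,a_f(y)/a_{-f}(y)\}$ and otherwise terminates.

A *library* is a finite list of nonconstant functions $f_j$ with weights $\beta_j\ge0$. Whenever no option is running, the agent at $x$ chooses what to do with probability proportional to these weights:

$$\text{one step of }P:\ 1,\qquad o_{f_j}:\ \beta_j(-Lf_j(x))_+,\qquad o_{-f_j}:\ \beta_j(Lf_j(x))_+ .$$

All of these rules use only the values of the $f_j$ at the current state and its neighbors.

Reading the weights as rates gives a continuous-time chain on the decision states, in which an option is a single jump. We call it the *decision chain*. It is reversible with respect to $\rho$ (Lemma 1). We define the **exploration time** as its relaxation time, converted into primitive steps:

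$$T=\frac{\text{stationary mean number of primitive steps per unit time}}{\text{spectral gap of the decision chain}}.$$

Without options, $T=1/\lambda_2$. In general, $T$ bounds the time to find an unknown target.

**Proposition 1.** *For every nonempty $A\subseteq\mathcal S$, an agent started from $\rho$ visits $A$ within $8T/\rho(A)$ primitive steps with probability at least $0.6$.*

Our bounds involve the length

$$\ell=\min_{1\le k\le n}\frac{k\,\log(2\lambda_{k+1}/\lambda_2)}{\sqrt{\lambda_{k+1}}}.$$

Taking $k=1$ and $k=d$ gives the two estimates in the abstract.

**Theorem 1.** *Let $u_1,\dots,u_d$ be an $\varepsilon$-minimizer with $\varepsilon\le\lambda_2^2/800$. The library $f_i=u_i/\lambda_i$, $\beta_i=\lambda_{d+1}$, $2\le i\le d$, satisfies*

$$T\le\frac{2}{\lambda_{d+1}}+4\sum_{i=2}^d\min\big\{\lambda_i^{-1/2},\,C\ell\big\}.$$

*Proof sketch.* The pair $o_{\pm f_i}$ adds at least $\beta_i\langle Lf_i,h\rangle^2$ to the energy of any function $h$. Condition (2) forces $Lf_i\approx u_i$, so the options raise all slow eigenvalues to order $\lambda_{d+1}$. Their cost is proportional to $V(f_i)$, the total length of an electrical flow. We bound this length by $C\ell$ by studying the level sets of $f_i$. See Appendix A. ∎

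For exact eigenvectors the rule is simple. At state $x$, with weight $\lambda_{d+1}|\mathbf e_i(x)|$, the agent calls the option that drives $\mathbf e_i$ toward the opposite sign.

Rough eigenvalue estimates suffice, since changing each weight by a factor of at most 2 changes $T$ by a factor of at most 4. The theorem assumes neither distinct eigenvalues nor that the $u_i$ lie in the span of the true eigenvectors.

Theorem 1 pays for travel once per coordinate. A better choice of intrinsic rewards reduces the resulting factor $d$ to $\log d$.

**Theorem 2.** *For every environment and every $d$, there is a library of at most $4d$ linear functions of $\varphi$ with*

$$T\le C\Big(\frac1{\lambda_{d+1}}+\ell\Big)\log d .$$

*Its coefficients and weights depend only on $\lambda_2,\dots,\lambda_{d+1}$ and on the distribution of $\varphi(s)$ under $s\sim\rho$.*

*Proof sketch.* An option pair is efficient when $Lf$ has small $L^1$ norm and correlates strongly with the slow functions. A tensor-power argument shows that every sufficiently slow embedding puts mass $\Omega(1/d)$ in some cone. Smoothing a bump on that cone gives a suitable $Lf$ in the span of $\varphi$. The minimax theorem combines these functions, and sparsification keeps $4d$ of them. See Appendix B. ∎

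In particular, once $\lambda_{d+1}\ge\sqrt{\lambda_2}$, we have $T=O(\lambda_2^{-1/2}\log d)$ on every graph. Up to $\log d$, this is at least a quadratic speed-up.

## 4. Analysis

### 4.1 Rotated Representations

A *coordinate library* of $u_1,\dots,u_d$ uses any of these functions, with arbitrary weights. A *random rotation* is $(u_1,\dots,u_d)=(\mathbf e_1,\dots,\mathbf e_d)Q$ with $Q$ Haar-distributed on $O(d)$. It is an exact minimizer of the original graph drawing objective.

**Theorem 3.** *Every library satisfies*

$$T\ge\frac1{\lambda_2}\min\Big\{1,\ \min_j\frac{2V(f_j)}{\operatorname{osc}f_j}\Big\}.\tag{3}$$

*Let $\kappa=\max_s|\varphi(s)|$ and $0<\delta<1$. With probability at least $1-\delta$, every coordinate library of a random rotation satisfies*

$$T\ge\frac{\delta^2}{2d^3\kappa^2}\cdot\frac{\lambda_d}{\lambda_2}.$$

Thus the ratio between fast and slow eigenvalues enters linearly after a rotation, whereas it enters Theorem 1 logarithmically. This yields separations on unweighted graphs of bounded degree.

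**Proposition 2.**

*(a) There are graphs with $\Theta(m^3)$ states on which, for $d=4$, the eigenvectors give $T=O(\log m)$. With probability at least $0.9$, every coordinate library of a random rotation has $T=\Omega(m)$.*

*(b) Consider the empty $N\times\lceil N^{2/3}\rceil$ gridworld with its cosine eigenbasis. The random walk has $T=\Theta(N^2)$. A coordinate library of the first $O(N^{2/3})$ eigenvectors has $T=O(N\log N)$. For each $d$, with probability $1-o(1)$, every coordinate library of a random rotation has $T=\Omega(N^{4/3}/\log N)$.*

By part (b), tuning the dimension does not repair a rotated representation.

### 4.2 Optimality

Both terms in Theorem 2 are necessary, even when nonlinear functions of the representation are allowed.

**Theorem 4.** *For all integers $d\ge2$, $r\ge1$ and $K\ge\log d$, there is an environment with $\lambda_{d+1}=\Theta(r^{-2})$ and $\log(2\lambda_{d+1}/\lambda_2)=\Theta(K)$ in which every library of functions of $\varphi$ satisfies*

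$$T\ge c\left(\frac1{\lambda_{d+1}}+\frac{d\log(2\lambda_{d+1}/\lambda_2)}{\sqrt{\lambda_{d+1}}}\right)\ge c\Big(\frac1{\lambda_{d+1}}+\ell\Big).$$

The second term comes from the distance between two sets of constant measure, so it constrains every agent.

### 4.3 Other Choices of Options

A greedy eigenoption moves to the best neighbor until it reaches a local optimum. The next result shows that Theorem 1 fails for greedy options, and that Theorem 2 fails for coordinate libraries.

**Proposition 3.** *For $k=4^p\ge16$ and $0<\theta\le1/2$, there are an environment with $\lambda_2=\theta$ and $\lambda_{d+1}=1+\theta$, where $d=k+1$, and an eigenbasis with the following properties.*

*(a) There is a state of measure at least $1/4$ that any agent using only steps of $P$ and greedy eigenoptions needs $\Omega(1/\theta)$ expected steps to reach from $\rho$. For $k=16$, Theorem 1 gives $T=O(\log(1/\theta))$.*

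*(b) If $\theta=k^{-1/2}$, every coordinate library has $T=\Omega(\sqrt d)$. Theorem 2 gives $T=O(d^{1/4}\log d)$.*

## 5. Related Works

Eigenoptions are due to Machado et al. (2017). Scalable objectives for the representation were developed by Wu et al. (2019), Wang et al. (2021) and Gomez et al. (2024). Chandrasekar & Machado (2026) use options for linear combinations of Laplacian features. Giorgi et al. (2026) bound value approximation error in terms of the excess graph drawing loss and the gap $\lambda_{d+1}-\lambda_d$.

Closest to our work is Jinnai et al. (2019). They connect the extremes of the second eigenvector by a point option and show that this improves a cover time bound of order $n^2\log n/\lambda_2$. They count an option as one edge, and they report having no corresponding analysis for eigenoptions. In sampling, Koehler et al. (2024) obtain rates governed by higher eigenvalues by initializing from data, and Choi & Wang (2026) resample within spectral blocks. Our agent must instead walk to every state that it visits.

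Our proofs build on several known ideas. Turning an acyclic flow into a random path is classical (Lyons & Peres, 2016), as is accelerating a chain by persistent motion (Chen et al., 1999; Diaconis et al., 2000). Florescu et al. (2024) bound the length of electrical flows by a logarithm divided by the conductance. Lemma 3 uses higher eigenvalues instead, which keeps it useful across bottlenecks. Its use of test functions on disjoint level intervals follows Kwok et al. (2013), and Oveis Gharan & Trevisan (2012) give a related bound on the diameter. Lemma 4 combines the radial projection of Lee et al. (2014), tensoring as in Arora et al. (2008), and the local-to-global correlation argument of Barak et al. (2011).

## 6. Conclusion

We determined, up to a factor $\log d$, the worst-case exploration time achievable with balanced options from a $d$-dimensional Laplacian representation. Accurate minimizers of generalized graph drawing provably give fast exploration, while exact minimizers of the original objective can fail to do so.

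The results assume reversible, controllable moves and a random start, and they do not count the cost of learning the representation. Theorem 2 is an existence result for the exact representation. Learning its readouts online and treating irreversible dynamics remain open.

## A. Proofs of Proposition 1 and Theorem 1

We begin with three lemmas. For a path $\gamma=(x_0,\dots,x_m)$ with $m\ge1$, define

$$Q_f(\gamma)=\rho(x_0)(-Lf(x_0))_+\cdot\Pr[o_f\text{, started at }x_0\text{, follows }\gamma\text{ and terminates at }x_m],$$

$$D_f(h)=\sum_\gamma Q_f(\gamma)\,(h(x_m)-h(x_0))^2 .$$

**Lemma 1.** *The paths using the directed edge $(x,y)$ have total $Q_f$-mass $J(x,y)=w_{xy}(f(y)-f(x))_+$. The decision chain is reversible with respect to $\rho$, and*

$$T=\Big(1+2\sum_j\beta_jV(f_j)\Big)\max_{h\text{ nonconstant}}\frac{\operatorname{Var}h}{\mathcal E(h)+\sum_j\beta_jD_{f_j}(h)}.\tag{4}$$

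*Proof.* We use induction over the states in increasing order of $f$. The mass arriving at $x$ is $\sum_zJ(z,x)=\rho(x)a_{-f}(x)$. Of this, $\rho(x)\min\{a_f(x),a_{-f}(x)\}$ continues. New paths add $\rho(x)(a_f(x)-a_{-f}(x))_+$. So the mass leaving $x$ is $\rho(x)a_f(x)$, and the policy sends $J(x,y)$ of it to $y$.

Let $M=\rho\max\{a_f,a_{-f}\}$. Multiplying the probabilities along a strictly ascending path gives

$$Q_f(\gamma)=\rho(x_0)(-Lf(x_0))_+\;\rho(x_m)(Lf(x_m))_+\;\frac{\prod_{i=1}^mJ(x_{i-1},x_i)}{\prod_{i=0}^mM(x_i)}.$$

This expression is unchanged if we reverse $\gamma$ and replace $f$ by $-f$. Hence the pair $o_{\pm f}$ satisfies detailed balance and has Dirichlet form $D_f$. At unit weight, it takes $2\sum_{x,y}J(x,y)=2V(f)$ primitive steps per unit time. The variational formula for the spectral gap gives (4). ∎

*Proof of Proposition 1.* Let $g$ be the spectral gap of the decision chain. If $h$ vanishes on $A$, Cauchy–Schwarz gives $\operatorname{Var}h\ge\rho(A)\|h\|^2$. So the chain killed on $A$ has smallest eigenvalue at least $g\rho(A)$. From $\rho$, it survives until time $2/(g\rho(A))$ with probability at most $e^{-2}$.

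The expected number of primitive steps up to that time is $2T/\rho(A)$. By Markov's inequality, this number exceeds $8T/\rho(A)$ with probability at most $1/4$. Finally, $e^{-2}+1/4<0.4$. ∎

**Lemma 2.** *For all $f$ and $h$, $D_f(h)\le(\operatorname{osc}f)\,\mathcal E(h)$. If $\|Lf\|_1\le2$, then $D_f(h)\ge\langle Lf,h\rangle^2$.*

*Proof.* Write $\nabla$ for increments along an ascending path $\gamma$. By Cauchy–Schwarz,

$$(h(x_m)-h(x_0))^2\le\Big(\sum_\gamma\nabla f\Big)\Big(\sum_\gamma\frac{(\nabla h)^2}{\nabla f}\Big)\le(\operatorname{osc}f)\sum_\gamma\frac{(\nabla h)^2}{\nabla f}.$$

Each ascending edge has mass $w\,\nabla f$, so summing against $Q_f$ gives the first claim.

Since $Lf$ has mean zero, $Q_f$ has total mass $\|Lf\|_1/2\le1$. Telescoping along paths gives

$$\sum_\gamma Q_f(\gamma)(h(x_m)-h(x_0))=\sum_{x,y}J(x,y)(h(y)-h(x))=\langle Lf,h\rangle .$$

Cauchy–Schwarz gives the second claim. ∎

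**Lemma 3.** *If $\|Lf\|_1\le2$ and $\|Lf\|\le B$ with $B\ge1$, then $V(f)\le C\ell\log(2B)$.*

*Proof.* Fix $k$ and put $\Lambda=\lambda_{k+1}$. Since $\log(2B\Lambda/\lambda_2)\le\log(2\Lambda/\lambda_2)\log_2(2B)$, it suffices to prove

$$V(f)\le Ck\Lambda^{-1/2}\log(2B\Lambda/\lambda_2).\tag{5}$$

We may assume $\mathbb Ef=0$. Let $I_{xy}$ be the open interval between $f(x)$ and $f(y)$. For every level $t$,

$$\sum_{\{x,y\}:\,t\in I_{xy}}w_{xy}|I_{xy}|\le\langle Lf,\mathbf 1_{f>t}\rangle\le1.\tag{6}$$

Therefore, for Lipschitz $\psi:\mathbb R\to\mathbb R$,

$$\mathcal E(\psi\circ f)\le\sum_{\{x,y\}}w_{xy}|I_{xy}|\int_{I_{xy}}\psi'^2\le\int_{\mathbb R}\psi'^2.\tag{7}$$

*Step 1: the contribution of one interval.* For a compact interval $I$, let $m(I)=\rho(f\in I)$ and $V_I=\sum w_{xy}|I_{xy}\cap I|$.

Edges with an endpoint in $f^{-1}(I)$ have total weight at most $m(I)$. By Cauchy–Schwarz and (7) with $\psi'=\mathbf 1_I$, they contribute at most $\sqrt{m(I)|I|}$ to $V_I$. Every other contributing edge has $I\subset I_{xy}$, and by (6) these edges contribute at most 1 in total.

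Call $I$ *light* if $m(I)|I|\le2/\Lambda$, and *heavy* otherwise. Since $\Lambda\le2$, every light interval has $V_I\le2\sqrt{2/\Lambda}$.

*Step 2: heavy intervals lie near $k$ points.* Let $3I$ be the closed interval with the same center as $I$ and three times its length. The function $\psi_I=(1-\operatorname{dist}(\cdot,I)/|I|)_+$ is supported on $3I$. If $I$ is heavy, then

$$\int\psi_I'^2=2/|I|<\Lambda\,m(I)\le\Lambda\|\psi_I\circ f\|^2 .$$

Suppose that $k+1$ heavy intervals had pairwise disjoint triples. Applying (7) to linear combinations of their functions $\psi_I$ would give a $(k+1)$-dimensional space on which all Rayleigh quotients are below $\lambda_{k+1}$. This is impossible.

Hence some set $Z$ of at most $k$ points meets the triple of every heavy interval. To construct it, take the infimum $z$ of the right endpoints of the triples, which is at least $\min f$. Discard the triples containing $z$. Those remaining lie strictly to the right of $z$, so their largest disjoint subfamily is smaller by at least one. Repeat until none remain.

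*Step 3: covering.* Put $R=B^2\Lambda^{1/2}\lambda_2^{-3/2}$. The points of $Z$ divide $[-R,R]$ into at most $k+1$ segments. Halve each segment. Cut each half at distances $(3/2)^j/\Lambda$, $j\ge0$, from its end of the segment.

The first piece of each half has length at most $1/\Lambda$, so it is light. Every later piece has length at most half its distance from $Z$. Its triple therefore misses $Z$, so it too is light.

There are $O(k\log(2+R\Lambda))$ pieces, and $R\Lambda=B^2(\Lambda/\lambda_2)^{3/2}$. By Step 1, their total contribution obeys (5).

Finally, the edges with an endpoint where $|f|>R$ have total weight at most $\|f\|^2/R^2$. We have $\|f\|\le B/\lambda_2$ and $\mathcal E(f)\le B^2/\lambda_2$. So these edges contribute at most $\sqrt{\mathcal E(f)}\,\|f\|/R\le\Lambda^{-1/2}$. ∎

*Proof of Theorem 1.* We first bound the residuals $r_i=Lu_i-\lambda_iu_i$. For orthonormal $u_1,\dots,u_k$, the numbers $t_j=\sum_{i\le k}\langle u_i,\mathbf e_j\rangle^2$ lie in $[0,1]$ and sum to $k$. Thus, for nondecreasing $g$ on $[0,2]$,

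$$\sum_{i\le k}\big(\langle u_i,g(L)u_i\rangle-g(\lambda_i)\big)=\sum_j\big(g(\lambda_j)-g(\lambda_k)\big)\big(t_j-\mathbf 1_{j\le k}\big),\tag{8}$$

and every term on the right is nonnegative. Denote this quantity by $\varepsilon_k$ for $g(x)=x$ and by $\eta_k$ for $g(x)=x^2$, with $\varepsilon_0=\eta_0=0$.

Comparing terms gives $0\le\eta_k\le4\varepsilon_k$. Condition (2) says that $\sum_{k\le d}\varepsilon_k\le\varepsilon$. Expanding the square,

$$\|r_i\|^2=(\eta_i-\eta_{i-1})-2\lambda_i(\varepsilon_i-\varepsilon_{i-1})\le4\varepsilon_i+4\varepsilon_{i-1}.$$

Hence

$$\sum_{i\le d}\|r_i\|^2\le8\varepsilon\le\lambda_2^2/100.\tag{9}$$

Next we bound the spectral gap. Put $\Lambda=\lambda_{d+1}$. We claim that for every $h$,

$$\mathcal E(h)/\Lambda+\sum_{i=2}^d\langle Lf_i,h\rangle^2\ge\tfrac12\operatorname{Var}h.\tag{10}$$

Both sides are unchanged by adding a constant to $h$. Since $\mathcal E(u_1)=\varepsilon_1<\lambda_2$, the function $u_1$ is not orthogonal to the constants. So we may assume $h\perp u_1$.

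Write $h=p+q$, where $p\in\operatorname{span}(u_2,\dots,u_d)$ and $q$ is orthogonal to every $u_i$. If $q\ne0$, apply (8) to $u_1,\dots,u_d,q/\|q\|$. This gives $\mathcal E(q)\ge(\Lambda-\varepsilon)\|q\|^2$, and $\varepsilon\le\Lambda/400$. By (9),

$$2|\mathcal E(p,q)|=2\Big|\sum_i\langle p,u_i\rangle\langle r_i,q\rangle\Big|\le\frac{\Lambda}{10}\|h\|^2 .$$

Therefore $\mathcal E(h)/\Lambda\ge\|q\|^2-(\frac1{400}+\frac1{10})\|h\|^2$.

Also $Lf_i=u_i+r_i/\lambda_i$. By (9), the square root of the sum in (10) is at least $\|p\|-\|h\|/10$. The sum is thus at least $\|p\|^2-\|h\|^2/5$. Adding the two bounds gives at least $\|h\|^2/2$, which proves (10).

Since $\|Lf_i\|_1\le\|Lf_i\|\le1.1$, Lemma 2 and (10) show that the spectral gap is at least $\Lambda/2$. Lemma 3 gives $V(f_i)\le C\ell$. Since $\mathcal E(u_i)\le\lambda_i+\varepsilon\le2\lambda_i$, (1) gives $V(f_i)\le\lambda_i^{-1/2}$. Substituting into (4) completes the proof. ∎

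## B. Proof of Theorem 2

Let $\Lambda=\lambda_{d+1}$ and $H=\operatorname{span}(\mathbf e_2,\dots,\mathbf e_d)$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_d)$. Define

$$m=\lceil\log_4(128d)\rceil,\qquad t=m/\Lambda,\qquad\mathcal U=\{u\in H:\ \|u\|_1\le1,\ \|u\|\le2\sqrt d\}.$$

Note that $e^{-m}\le1/(16\sqrt d)$. For vector-valued functions, squared norms and energies are summed over coordinates, and operators act coordinatewise.

**Lemma 4.** *Let $F$ be a vector-valued function with coordinates in $H$, with $\|F\|=1$ and $\mathcal E(F)\le1/(8t)$. Then some $u\in\mathcal U$ satisfies $|\mathbb E[uF]|\ge1/18$.*

*Proof.* Let $G=e^{-tL}F$. Then $\mathcal E(G)\le\mathcal E(F)$ and $1\ge\|G\|^2\ge1-2t\mathcal E(F)\ge3/4$. Put $\hat G=G/|G|$, using an arbitrary unit vector where $G=0$. Define

$$\alpha=(|G|-1/4)_+,\qquad\Psi=\alpha\,\hat G^{\otimes m},\qquad\xi_{xy}=\hat G(x)\cdot\hat G(y).$$

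Then $1/2\le\|\alpha\|=\|\Psi\|\le1$.

*Step 1: the tensor power is still slow.* We have

$$|\Psi(x)-\Psi(y)|^2=(\alpha(x)-\alpha(y))^2+2\alpha(x)\alpha(y)(1-\xi_{xy}^m),$$

$$|G(x)-G(y)|^2=(|G(x)|-|G(y)|)^2+2|G(x)||G(y)|(1-\xi_{xy}).$$

Since $1-\xi^m\le m(1-\xi)$ on $[-1,1]$, it follows that $\mathcal E(\Psi)\le m\mathcal E(G)\le\Lambda/8$. Hence $\|(I-\Pi)\Psi\|^2\le1/8$, and so $\|\Pi\Psi\|^2\ge1/8$.

*Step 2: a cone of mass $\Omega(1/d)$.* Let $\mathcal K$ be the operator on $L^2(\rho)$ with kernel $\Psi(x)\cdot\Psi(y)$. Then $\sum_{i\le d}\langle\mathbf e_i,\mathcal K\mathbf e_i\rangle=\|\Pi\Psi\|^2$. Let $\mu=\alpha^2\rho$, a measure of total mass at most 1. By Cauchy–Schwarz,

$$\sum_{x,y}\mu(x)\mu(y)\,\xi_{xy}^{2m}=\|\mathcal K\|_{\rm HS}^2\ge\sum_{i\le d}\langle\mathbf e_i,\mathcal K\mathbf e_i\rangle^2\ge\frac1{64d}.$$

Pairs with $|\xi_{xy}|<1/2$ contribute at most $4^{-m}\le1/(128d)$. So there are a state $y$ and a unit vector $z=\pm\hat G(y)$ such that

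$$W=\{x:\hat G(x)\cdot z\ge1/2\}\quad\text{satisfies}\quad\mu(W)\ge1/(256d).$$

*Step 3: a bump on the cone.* Let $v_0=\alpha\mathbf 1_W$ and $v=v_0/\mathbb E[v_0|G|]$. On the support of $v_0$ we have $|G|\ge\max\{\alpha,1/4\}$. The denominator is therefore at least $\|v_0\|_1/4$, and also at least $\|v_0\|^2=\mu(W)$. Thus

$$\|v\|_1\le4,\qquad\|v\|\le16\sqrt d,\qquad\mathbb E[vG]\cdot z\ge1/2 .$$

Let $9u$ be the projection of $e^{-tL}v$ onto $H$, that is,

$$9u=e^{-tL}v-\mathbb Ev-(I-\Pi)e^{-tL}v.$$

The Markov operator $e^{-tL}$ contracts $L^1(\rho)$. Hence $9\|u\|_1\le4+4+e^{-m}\|v\|\le9$. Also $9\|u\|\le16\sqrt d$, so $u\in\mathcal U$. Finally, $9\,\mathbb E[uF]=\mathbb E[vG]$, which has norm at least $1/2$. ∎

*Proof of Theorem 2.* Every positive semidefinite operator $X$ on $H$ with trace 1 can be written as $\sum_aF_a\otimes F_a$ with $\|F\|=1$. Then $\operatorname{tr}(XL)=\mathcal E(F)$ and $\langle u,Xu\rangle=|\mathbb E[uF]|^2$. By Lemma 4,

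$$8t\operatorname{tr}(XL)+324\max_{u\in\mathcal U}\langle u,Xu\rangle\ge1.$$

Apply the minimax theorem to the set of such $X$ and the convex hull of $\{u\otimes u:u\in\mathcal U\}$. Both sets are compact and convex. We obtain finitely many $g_j\in\mathcal U$ and probabilities $p_j$ with

$$8tL+324\sum_jp_j\,g_j\otimes g_j\succeq I\quad\text{on }H.\tag{11}$$

We use the following theorem of Batson et al. (2012). For any finite family $x_j\in\mathbb R^d$, there are $s_j\ge0$, at most $4d$ of them nonzero, such that

$$\sum_jx_jx_j^\top\preceq\sum_js_jx_jx_j^\top\preceq9\sum_jx_jx_j^\top.$$

Apply it to $x_j=\sqrt{p_j}\,(g_j,1)\in H\oplus\mathbb R$, and replace $p_j$ by $s_jp_j$. Restricting to the two diagonal blocks shows that (11) still holds and that $\sum_jp_j\le9$.

Take $f_j=L^{-1}g_j\in H$ and $\beta_j=324p_j/(8t)$. On $\operatorname{span}(\mathbf e_{d+1},\dots,\mathbf e_n)$, which is orthogonal to every $g_j$, we already have $8tL\succeq I$. So Lemma 2 and (11) give a spectral gap of at least $1/(8t)$. Lemma 3 gives $V(f_j)\le C\ell\log d$. By (4),

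$$T\le8t+2\cdot324\cdot9\,\max_jV(f_j)\le C(1/\Lambda+\ell)\log d.$$

In the coordinates $\mathbf e_2,\dots,\mathbf e_d$, the set $\mathcal U$ is determined by the distribution of $\varphi$, and $L$ is diagonal. This proves the last assertion. ∎

## C. Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Take $h=\mathbf e_2$ in (4) and apply Lemma 2. This gives

$$T\ge\frac{1+2\sum_j\beta_jV(f_j)}{\lambda_2\,(1+\sum_j\beta_j\operatorname{osc}f_j)},$$

which implies (3).

A coordinate $q$ of a uniform unit vector in $\mathbb R^d$ satisfies $\Pr(|q|\le x)\le x\sqrt d$. So with probability at least $1-\delta$, we have $|Q_{dj}|\ge\delta d^{-3/2}$ for all $j$. In that case $\mathcal E(u_j)\ge\delta^2\lambda_d/d^3$. Since $\operatorname{osc}u_j\le2\kappa$, (1) gives

$$\frac{2V(u_j)}{\operatorname{osc}u_j}\ge\frac{\delta^2\lambda_d}{2d^3\kappa^2}.$$

The right side is at most 1, so (3) gives the claim. ∎

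*Proof of Proposition 2(a).* Form a dumbbell by joining two bounded-degree expanders on $m$ vertices with one edge. Add loops to make it regular.

By expansion, the variance of any $f$ within each half is $O(\mathcal E(f))$. This gives $\lambda_3=\Omega(1)$. It also shows that every value of $f$ is within $O(\sqrt{m\mathcal E(f)})$ of the mean of its half. The increment across the door obeys the same bound, so $\operatorname{osc}f=O(\sqrt{m\mathcal E(f)})$. The indicator of one half has energy $O(1/m)$. Together these facts give $\lambda_2=\Theta(1/m)$ and $\|\mathbf e_2\|_\infty=O(1)$.

Now take the Cartesian product of the dumbbells with parameters $m^2$ and $m$. It has

$$\lambda_2=\Theta(m^{-2}),\qquad\lambda_3,\lambda_4=\Theta(m^{-1}),\qquad\lambda_5=\Omega(1),$$

and $\kappa=O(1)$ for $d=4$. Apply Theorems 1 and 3. ∎

*Proof of Proposition 2(b).* Let $M=\lceil N^{2/3}\rceil$. The agent has four actions and stays in place when it hits a wall. The eigenvectors are products of cosines indexed by $0\le a<N$ and $0\le b<M$, with eigenvalues

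$$1-\tfrac12\cos(\pi a/N)-\tfrac12\cos(\pi b/M)=\Theta(a^2/N^2+b^2/M^2).$$

In particular, $\lambda_2=\Theta(N^{-2})$. Each $\mathbf e_i$ is bounded by 2 and changes by $O(\sqrt{\lambda_i})$ across an edge.

*Eigenvectors.* Use $f_i=\mathbf e_i/\lambda_i$ and $\beta_i=1/N$ for the modes with $ab=0$ and $0<\lambda_i<1/N$. These are among the first $O(M)$ modes.

Each option reads and changes only one spatial coordinate, so the decision chain is a product of two independent chains. By Lemma 2, each factor has gap at least $1/N$. By (1), $\sum_iV(f_i)\le\sum_i\lambda_i^{-1/2}=O(N\log N)$. So (4) gives $T=O(N\log N)$.

*Rotations.* Suppose first that the first $d$ modes all have $b=0$. Then no option moves vertically. Taking $h$ in (4) to be the mode $(0,1)$ gives $T=\Omega(M^2)$.

Otherwise, $\lambda_d\ge c/M^2$ and $d\ge N/M$. We claim that $\lambda_{\lceil d/2\rceil}\ge c\lambda_d$. Let $r=C\sqrt{\lambda_{\lceil d/2\rceil}}\ge1/N$, with $C$ chosen so that the box $a\le rN$, $b\le rM$ contains at least $d/2$ modes. If $r>1/4$, the claim is immediate. If $r\le1/4$, the box $a\le2rN+1$, $b\le rM$ contains at least twice as many modes, all with eigenvalues $O(r^2)$. This proves the claim.

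A uniform unit vector $q\in\mathbb R^d$ satisfies the standard estimates

$$\Pr\big(|q\cdot v|>x|v|/\sqrt d\big)\le2e^{-x^2/2},\qquad\Pr\Big(\sum_{i\ge d/2}q_i^2<\tfrac14\Big)\le2e^{-cd}.$$

Take a union bound over columns, states and edges. With probability $1-o(1)$, every $u_j$ satisfies

$$\operatorname{osc}u_j\le C\sqrt{\log N},\qquad\max|\nabla u_j|\le C\sqrt{\lambda_d\log N},\qquad\mathcal E(u_j)\ge c\lambda_d .$$

Since $V(u_j)\ge\mathcal E(u_j)/\max|\nabla u_j|$, inequality (3) gives $T\ge cN^2\sqrt{\lambda_d}/\log N=\Omega(N^{4/3}/\log N)$. ∎

## D. Proofs of Theorem 4 and Proposition 3

*Proof of Theorem 4.* A *half-room* is a path of $rK$ states with masses proportional to $e^{-j/r}$, $1\le j\le rK$. A *room* consists of two half-rooms joined at their heavy ends. Join $d$ rooms in a row and normalize the masses to obtain $\rho$. Put $w_{xy}=\min\{\rho(x),\rho(y)\}/2$ on each edge, and assign the remaining transition probability to loops.

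We first estimate $\lambda_{d+1}$. Within a room, each edge has weight at least $c/r$ times the mass on its lighter side. By Cheeger's inequality, each room has spectral gap at least $c/r^2$. Functions with mean zero on every room form a subspace of codimension $d$, so $\lambda_{d+1}\ge c/r^2$. Conversely, tent functions on the $r$ heaviest states of each half-room give $2d$ disjointly supported functions with Rayleigh quotients $O(r^{-2})$. Hence $\lambda_{d+1}=\Theta(r^{-2})$.

Next we estimate $\lambda_2$. Every edge has weight at least $ce^{-K}/(dr)$, so Cheeger's inequality gives $\lambda_2\ge ce^{-2K}/(dr)^2$. A function that rises linearly from 0 to 1 over the $2r$ states around a most central door shows that $\lambda_2\le Ce^{-K}/r^2$. Since $K\ge\log d$, we get $\log(2\lambda_{d+1}/\lambda_2)=\Theta(K)$.

Now add a hidden bit. Replace $P$ by $\frac12(P\otimes I+I\otimes P_2)$, where $P_2$ flips the bit with probability $\lambda_{d+1}/2$. This halves $\lambda_2,\dots,\lambda_{d+1}$. The eigenvalues of a weighted path are simple, so the first $d$ eigenvectors do not depend on the bit.

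An option that strictly ascends a function of $\varphi$ therefore never flips the bit. Taking $h$ in (4) to be the bit gives $T\ge1/\lambda_{d+1}$ in the new environment.

Finally, let $A$ consist of the first $\lceil d/2\rceil$ half-rooms, so that $\rho(A)\ge1/4$. The last $d$ half-rooms have mass $1/2$ and lie at distance at least $\lfloor d/2\rfloor rK$ from $A$. Proposition 1 then gives $32T\ge\lfloor d/2\rfloor rK$. Averaging the two lower bounds proves the theorem. ∎

*Proof of Proposition 3.* Consider a star with one heavy leaf and $k$ light leaves. Let $\nu$ give mass $1/2$ to the heavy leaf and $1/(2k)$ to each light leaf. From the center, the chain moves according to $\nu$. From a leaf, it moves to the center with probability $\theta$ and otherwise stays.

On the leaves, $\rho=\nu/(1+\theta)$. The eigenvalues are $0$, then $\theta$ with multiplicity $k$, then $1+\theta$. The $\theta$-eigenspace consists of the functions that vanish at the center and have $\nu$-mean zero.

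Let $(h_{ix})$ be the $p$-th tensor power of the $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere. Its rows are orthogonal, and each has mean $\eta=k^{-1/2}\le1/4$. Define

$$g_i(\text{center})=0,\qquad g_i(\text{heavy leaf})=\eta,\qquad g_i(x)=\sqrt2\,(h_{ix}-\eta)-\eta\ \text{ at light leaves }x.$$

These functions have $\nu$-mean zero, and

$$\mathbb E_\nu[g_ig_j]=\tfrac12\big(2(\delta_{ij}-\eta^2)+\eta^2\big)+\tfrac12\eta^2=\delta_{ij}.$$

So we may take $\mathbf e_{i+1}=\sqrt{1+\theta}\,g_i$. On the light leaves, each $g_i$ takes both signs and satisfies $|g_i|\ge0.8$.

(a) A greedy option at the center always continues to a light leaf. Thus an agent starting at a light leaf makes all its decisions at light leaves until a step of $P$ reaches the center. Each such step succeeds with probability $\theta$. The light leaves together have mass at least $1/4$, as does the heavy leaf. This gives the lower bound. The upper bound follows from $\ell=O(d\log(1/\theta))$.

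(b) Let $h$ be the indicator of the heavy leaf. Then $\operatorname{Var}h\ge3/16$ and $\mathcal E(h)\le\theta/2$. A path changes $h$ only if it uses the heavy leaf's edge. That edge has the same weight as all the light edges together. Lemma 1 therefore gives $D_{g_i}(h)\le(\eta/0.8)V(g_i)$.

By (4), every coordinate library has $T\ge c\min\{1/\theta,\sqrt k\}$. The upper bound follows from Theorem 2 and $\ell\le\theta^{-1/2}$. ∎
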